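# Optimal Aggregation for Social Learning with Unknown Signal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best combination policy for adaptive social learning depends on the distributions of the private signals, which the agents do not know and which may change with the true state. This paper determines which error exponents can be guaranteed without that knowledge, within a prescribed adaptation time, when signals are independent and their models may change arbitrarily. We consider superadditive guarantees, under which merging two networks yields at least the sum of their exponents. For regular model families, such as exponential families, a fusion center can meet such a guarantee on all networks if and only if the guarantee is dominated by sums of local potentials that satisfy a single-agent inequality. It is then also met over every strongly connected directed graph, by diffusing one scalar per pair of hypotheses. We find the solution in closed form for two hypotheses and bounded log-likelihood ratios whose means are known only in sign. The exponents add as Rényi divergences whose orders under the two hypotheses sum to one. Optimal weighting is then out of reach, and for weak signals exactly half of its exponent can be guaranteed under both hypotheses. We also obtain a signal-to-noise threshold for unknown Gaussian noise levels, and an optimal transport formula when the population of models is known but its placement is not.

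## I. Introduction

In social learning, agents on a graph try to identify the true hypothesis by combining private signals with the opinions of their neighbors [3], [4]. The adaptive social learning (ASL) strategy of [2] discounts old evidence through a step-size $\delta$, so that the network can follow a changing state. Its adaptation time is of order $1/\delta$, and its error probability decays exponentially in $1/\delta$.

Hu, Bordignon, Vlaski, and Sayed [1] studied ASL when the distribution $f_k$ of the signals at agent $k$, called its *signal model*, need not match any of its likelihoods. They bounded the error exponent against each wrong hypothesis by the sum of the individual exponents. They also showed that reaching this bound requires centralities proportional to certain critical values computed from the $f_k$. Since the $f_k$ are unknown, they asked how the optimal policy can be learned while the state is being inferred, especially when the policy changes with the state.

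Consistent estimation of the critical values does not settle this question. Errors are caused by atypical data, and the same data also distort the estimated weights. An unreliable agent can look reliable precisely when it is wrong. We therefore ask which error exponents *any* strategy can guarantee without knowing the signal models, and whether a graph can match a fusion center in doing so.

*Related works:* Social learning with uncertain models [5] and social machine learning [6] acquire their models from labeled training data. Doubly adaptive social learning [7] tracks drifting models through a labeled stream, and bounds the error by a quantity of the order of its step-sizes. No labels are available here. For known models, the limits of decentralization are studied in [8]. The rescaling by centralities that we use appears in [9].

In composite hypothesis testing, Feder and Merhav [10] and Levitan and Merhav [11] introduced model-dependent target exponents and the associated penalized likelihood ratio tests. Attainability for a fixed problem can be expressed through the disjointness of divergence balls [12]. We use both ideas. Applied to a network, they give a condition and a test on the joint model of all agents, whereas our aim is a condition on one agent and a test that decomposes over the graph. Shayevitz [13] obtained a Rényi divergence in a two-sensor problem under a different criterion, the worst-case miss exponent with vanishing false alarms. Anonymous and unlabeled detection [14], [15] concern many unordered single observations, while each agent here has a long stream.

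Our nonparametric local statistic is the familiar optimized log-wealth of a bettor [16]–[18]. Lemma 4 is an instance of the duality between power utility and Rényi projections [19], and the sandwich step in Appendix B is a case of Kaufman's theorem [20]. Both are proved below for completeness.

*Contributions:* Theorem 1 characterizes all attainable superadditive guarantees, for any finite number of hypotheses and any regular model families. It shows that decentralization costs nothing within this class. Theorem 2 gives a finite-sample bound for a strategy that needs no signal model, assuming bounded log-likelihood ratios and no agent biased against the truth. For two hypotheses, it shows that this strategy and its asymmetric variants dominate every attainable superadditive guarantee. Corollary 1 treats weak signals, including conflicting agents. Corollary 2 shows that the noise levels in the Gaussian model of [1] can be unknown at no cost below a sharp threshold. Theorem 3 treats known populations drawn from a finite list of models.

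## II. Problem setting

### A. Background

**Network model:** There are $N$ agents and a left-stochastic combination matrix $A=[a_{\ell k}]$, where $a_{\ell k}$ is the weight that agent $k$ gives to agent $\ell$.

**Assumption 1 (Strong connectivity).** The graph of $A$ is strongly connected and has a self-loop. Each agent knows its own entry $\pi_k$ of the Perron eigenvector. ∎

Thus $[A^n]_{\ell k}\to\pi_\ell>0$ geometrically. The vector $\pi$ depends only on $A$ and can be computed before any signal arrives.

**Observation model:** The hypothesis set $\Theta$ has $H$ elements. Each agent has a known *type* $c$. The type specifies a signal space $\mathcal X_c$ and, for every $\theta$, a nonempty family $\mathcal F_c(\theta)$ of signal models that are possible when $\theta$ is true. We regard each model as labeled by its type.

A *network* is any finite list of types, with repetitions allowed. A *$\theta$-profile* on it is a list $f=(f_1,\dots,f_N)$ with $f_k\in\mathcal F_{c_k}(\theta)$. We also write $f$ for the product distribution.

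An *environment* is an arbitrary deterministic sequence of states and corresponding profiles, one per time instant. It is unknown to the agents. Given the environment, the signals $\boldsymbol\xi_{k,i}$ are independent over agents and time.

**Assumption 2 (Overlap).** For $\theta\ne\theta'$, every model in $\mathcal F_c(\theta)$ is absolutely continuous with respect to some model in $\mathcal F_c(\theta')$. ∎

### B. Restarted diffusion strategy

Given a target adaptation time $T$, set $n=\lceil\sqrt T\rceil$ and $J=T-2n$. For each pair of hypotheses, taken in a fixed order $(\theta,\theta')$, agent $k$ has a real *score* $\boldsymbol S_k$ computed from its last $J$ signals. At every multiple of $n$ it performs the first step below, and at each of the next $n$ instants it performs the second:

$$
\boldsymbol y_k\leftarrow \boldsymbol S_k/\pi_k,\qquad\qquad \boldsymbol y_k\leftarrow\sum_{\ell}a_{\ell k}\boldsymbol y_\ell . \tag{1}
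$$

After the $n$ combinations,

$$
\boldsymbol y_k=\sum_{\ell=1}^N w_{\ell k}\boldsymbol S_\ell,\qquad w_{\ell k}\triangleq\frac{[A^n]_{\ell k}}{\pi_\ell},\qquad \eta\triangleq\max_{\ell,k}|w_{\ell k}-1|, \tag{2}
$$

and $\eta\to0$ as $T\to\infty$. Hypothesis $\theta$ wins the comparison if $\boldsymbol y_k>0$, and $\theta'$ wins if $\boldsymbol y_k<0$. The agent selects the hypothesis that wins all its comparisons, or an arbitrary one if there is none. It keeps this decision until the next round ends.

The decision in force at any time $i\ge T$ depends only on signals received in $(i-T,i]$. The design problem is to choose the scores.

### C. Learning performance

A *centralized strategy* specifies, for each $T$, possibly randomized decisions based on all signals received so far. Every strategy over a graph is a special case.

Let $p_T(\theta,f)$ be the supremum of the error probability over agents, times $i\ge T$, and environments that equal $(\theta,f)$ throughout $(i-T,i]$. The error exponent is

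$$
\Phi(\theta,f)\triangleq\liminf_{T\to\infty}-\frac1T\log p_T(\theta,f). \tag{3}
$$

Here $T$ plays the role of $1/\delta$, and (3) is meaningful for strategies that have no step-size.

Our benchmark is the following. For likelihoods $L_k(\cdot|\theta)$ and a pair $(\theta,\theta')$, let $x_k=\log[L_k(\cdot|\theta)/L_k(\cdot|\theta')]$. Consider the sign of $\sum_k\pi_kx_k$ summed over $T$ instants. By Cramér's theorem, the supremum of its exponent over $\pi$ is

$$
\sum_{k=1}^N I(f_k),\qquad I(f_k)\triangleq-\log\inf_{t\ge0}\mathbb E_{f_k}e^{-tx_k}. \tag{4}
$$

We call (4) the *oracle exponent*. It is the upper bound of [1, Theorem 2] with the exponential window replaced by a rectangular one.

## III. Attainable error exponents

### A. Preliminary definitions

Write $D$ for the Kullback–Leibler divergence. For $\alpha\in[0,1]$ and positive $p\ne1$, let

$$
C_\alpha(g,g')\triangleq-\log\int g^{1-\alpha}g'^{\,\alpha},\qquad D_p(g\|g')\triangleq\frac1{p-1}\log\int g^pg'^{\,1-p}. \tag{5}
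$$

A *guarantee* $G$ assigns a number $G_\theta(f)\in[0,\infty)$ to every $\theta$-profile on every network. We require that it not depend on the order of the agents, that no $G_\theta$ vanish identically, and that it be superadditive:

$$
G_\theta(f\oplus\tilde f)\ge G_\theta(f)+G_\theta(\tilde f), \tag{6}
$$

where $\oplus$ denotes concatenation. Condition (6) expresses the benefit of cooperation. It holds for every minimum over wrong hypotheses of a sum over agents, which is the form of the bound in [1].

A guarantee is *attained* if, on every network, a single strategy satisfies $\Phi(\theta,f)\ge G_\theta(f)$ for all $\theta$ and all $\theta$-profiles $f$.

**Assumption 3 (Regular families).** All models of the same type are mutually absolutely continuous. Each $\mathcal F_c(\theta)$ has a separable metric such that $D_p(g\|\tilde g)\to0$ as $\tilde g\to g$, for every $g$ and every $p\in(1,\infty)$. ∎

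This covers countable families of mutually absolutely continuous models. It also covers arbitrary subsets of the interior of an exponential family, and hence all families of positive distributions on a finite alphabet.

### B. General results

**Theorem 1 (Characterization of attainable guarantees).** *Under Assumptions 2 and 3, the following statements about a guarantee $G$ are equivalent.*

*a) $G$ is attained by centralized strategies.*

*b) For each pair $(\theta,\theta')$ there are $\alpha\in(0,1)$ and finite nonnegative functions $u,v$ of a single model such that*

$$
G_\theta(f)\le\sum_k u(f_k),\qquad G_{\theta'}(f')\le\sum_k v(f'_k) \tag{7}
$$

*for all $\theta$-profiles $f$ and $\theta'$-profiles $f'$, and*

$$
(1-\alpha)u(g)+\alpha v(g')\le C_\alpha(g,g') \tag{8}
$$

*for every type $c$ and all $g\in\mathcal F_c(\theta)$, $g'\in\mathcal F_c(\theta')$.*

*c) $G$ is attained by strategy (1) for every combination matrix satisfying Assumption 1, with score functions that depend only on the pair of hypotheses, the agent's type, and $J$.*

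*The implication a) ⇒ b) does not need Assumption 3.*

*Proof:* See Appendix B. ∎

The scores in c) have the form

$$
\boldsymbol S=\max_{j\le M}\Big[Ju(g_j)+\sum_{m=1}^J\log g_j(\boldsymbol\xi_m)\Big]-\max_{j\le M}\Big[Jv(g'_j)+\sum_{m=1}^J\log g'_j(\boldsymbol\xi_m)\Big], \tag{9}
$$

where $\boldsymbol\xi_1,\dots,\boldsymbol\xi_J$ is the agent's window and $g_j,g_j'$ are candidate models under $\theta,\theta'$.

A fusion center can compare all streams in order to decide which agents to trust. Theorem 1 shows that this ability improves no superadditive guarantee. It is enough for each agent to assess itself, after which all scores receive equal weight.

For $H=2$ and a guarantee of the form $\sum_ku(f_k)$ under $\theta_1$ and $\sum_kv(f_k)$ under $\theta_2$, the criterion reduces to (8) for some $\alpha\in(0,1)$.

### C. Interesting cases

We consider three levels of knowledge: only the sign of the mean log-likelihood ratio, a Gaussian model with unknown noise levels, and a known population of models.

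#### 1) Social learning with completely unknown signal models

A type now consists of likelihoods $L_c(\cdot|\theta)$, as in [1].

**Assumption 4 (Bounded log-likelihood ratios).** For every type and pair $(\theta,\theta')$, the function $x=\log[L_c(\cdot|\theta)/L_c(\cdot|\theta')]$ either vanishes identically or attains a finite negative minimum and a finite positive maximum. ∎

Positive likelihoods on finite alphabets satisfy this assumption, as do the Laplace likelihoods in [1]. Set $z=x/|\min x|$ and $z'=-x/\max x$, so that $z,z'\ge-1$. If $x\equiv0$, set $z=z'=0$. Each agent computes

$$
\boldsymbol K=\max_{\lambda\in[0,1]}\sum_{m=1}^J\log\big(1+\lambda z(\boldsymbol\xi_m)\big), \tag{10}
$$

and $\boldsymbol K'$ likewise from $z'$. For $\alpha\in(0,1)$, its score is

$$
\boldsymbol S=\alpha[\boldsymbol K-h]_+-(1-\alpha)[\boldsymbol K'-h]_+,\qquad h\triangleq\log\big(N(J+1)\big). \tag{11}
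$$

The maximizing $\lambda$ acts as a weight that the agent assigns to itself. With $\gamma=\alpha/(1-\alpha)$, define for $\mathbb E_gz\ge0$

$$
R_\alpha^{\theta\theta'}(g)\triangleq-\log\min_{\lambda\in[0,1]}\mathbb E_g(1+\lambda z)^{-\gamma}=\min_{g^\circ:\ \mathbb E_{g^\circ}z\le0}D_\alpha(g^\circ\|g). \tag{12}
$$

The second equality is Lemma 4. We omit the superscript when the pair is clear.

**Theorem 2 (Rényi law).** *Let Assumptions 1 and 4 hold.*

*i) Use (11) for a pair $(\theta,\theta')$. The signal models may vary arbitrarily within the window. Let $\bar f_\ell$ be their time average at agent $\ell$. If $\mathbb E_{\bar f_\ell}z\ge0$ for all $\ell$ and $\eta\le1/2$, then every agent $k$ satisfies*

$$
\mathbb P[\boldsymbol y_k\le0]\le\exp\Big\{1-(1-2\eta)\sum_{\ell=1}^N\big[JR_\alpha(\bar f_\ell)-\gamma h-\log3\big]_+\Big\}. \tag{13}
$$

*In particular, take any $H$ and $\alpha=1/2$ for all pairs. If all mean log-likelihood ratios of $\theta$ against the other hypotheses are nonnegative, then*

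$$
\Phi(\theta,f)\ge\min_{\theta'\ne\theta}\sum_kR^{\theta\theta'}_{1/2}(f_k).
$$

*ii) Let $H=2$ and $x\not\equiv0$ for every type. Let $\mathcal F_c(\theta_1)$ and $\mathcal F_c(\theta_2)$ consist of all distributions with $\mathbb Ez>0$ and $\mathbb Ez<0$, respectively. A guarantee $G$ is attained by centralized strategies if and only if there is an $\alpha\in(0,1)$ such that, for all profiles,*

$$
G_{\theta_1}(f)\le\sum_kR^{\theta_1\theta_2}_{\alpha}(f_k),\qquad G_{\theta_2}(f')\le\sum_kR^{\theta_2\theta_1}_{1-\alpha}(f'_k). \tag{14}
$$

*In that case $G$ is attained by (1) with the score (11).*

*Proof:* See Appendix C. ∎

Individual exponents therefore still add when the signal models are unknown, but each term is smaller than in (4). Indeed, $(1+\lambda z)^{-\gamma}>e^{-\gamma\lambda z}$ whenever $\lambda z\neq0$, so $R_\alpha(g)<I(g)$ if $\mathbb E_gz>0$. Applying part ii) to the guarantee $\sum_k\min\{I(f_k),1\}$ shows that no strategy reaches the oracle exponent on all networks and profiles. In this setting, the optimal policy cannot be learned online without loss.

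For symmetric problems, a converse also holds without (6). Suppose that each signal space has an involution $\varsigma$ with $x\circ\varsigma=-x$. Every $\theta_1$-profile $f$ of $N$ agents can then be extended by $N$ agents, all favoring $\theta_1$, with the following property. Any strategy that treats agents of equal type alike, and the two hypotheses alike, has exponent at most $\sum_{k\le N}R_{1/2}(f_k)+\epsilon$ on the extended profile. Here $\epsilon>0$ is arbitrary and the extension depends on it. This is also proved in Appendix C.

The next result evaluates the loss for weak signals and allows conflicting agents.

**Corollary 1 (Weak signals).** *Let Assumptions 1 and 4 hold with $H=2$. On a fixed network, consider profiles indexed by $\zeta\downarrow0$ with $\mathbb E_{f_k}z=\zeta a_k$ and $\mathbb E_{f_k}z^2\to\rho_k>0$. Put*

$$
E_+=\sum_{k:a_k>0}\frac{a_k^2}{2\rho_k},\qquad E_-=\sum_{k:a_k<0}\frac{a_k^2}{2\rho_k}.
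$$

*i) The oracle exponent is $\zeta^2E_++o(\zeta^2)$. If $a_k>0$, then $R_\alpha(f_k)/I(f_k)\to\alpha$.*

*ii) If $E_+>E_-$, the score (11) with $\alpha=1/2$ selects $\theta_1$ with error exponent at least*

$$
\frac{\zeta^2}{2}\big(\sqrt{E_+}-\sqrt{E_-}\big)^2-o(\zeta^2). \tag{15}
$$

*For each $E_+>E_-\ge0$, there are a two-agent profile and a mirrored counterpart favoring $\theta_2$ such that no strategy improves the leading term of (15) on both.*

*Proof:* See Appendix D. ∎

By part i) and (14), the fractions of the oracle exponent that can be guaranteed for weak signals under the two hypotheses sum to one. The best common fraction is exactly $1/2$, and it does not deteriorate with $N$.

#### 2) Social learning under unknown Gaussian noises

In [1, Corollary 3], agent $k$ observes $\mathsf N(\mathsf m_k(\theta),\sigma_k^2(1+\varepsilon_k))$, and the optimal centralities are proportional to $(1+\varepsilon_k)^{-1}$. We let the noise levels $\varepsilon_k\ge0$ be unknown. With $\Delta_k(\theta,\theta')=\mathsf m_k(\theta)-\mathsf m_k(\theta')$, the oracle exponent against the closest alternative is

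$$
\min_{\theta'\ne\theta}\sum_{k=1}^N\frac{\Delta_k(\theta,\theta')^2}{8\sigma_k^2(1+\varepsilon_k)}. \tag{16}
$$

Each sum is also the Chernoff information available to a fusion center that knows the noise levels.

**Corollary 2 (Unknown noise levels).** *If $\Delta_k(\theta,\theta')^2\le2\sigma_k^2$ for all agents and pairs, then under Assumption 1 strategy (1) attains (16) simultaneously for all states and noise levels. If $H=2$ and $\Delta_k^2>2\sigma_k^2$ for at least two agents, no centralized strategy does so.*

*Proof:* See Appendix D. ∎

The condition concerns each agent separately, so the total information in the network may be arbitrarily large.

#### 3) Social learning with a known population

Let all agents draw their models from one list $g_1,\dots,g_M$ of mutually absolutely continuous distributions. Under $\theta$, the normalized histogram of the models is known to lie in a nonempty compact convex set $\mathcal P_\theta$ of probability vectors. We call such histograms and profiles *admissible*. For example, one may know an upper bound on the fraction of conflicting agents without knowing where they are.

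Define

$$
W\triangleq\min_{\theta\ne\theta'}\ \max_{\alpha\in[0,1]}\ \min_{\kappa}\ \sum_{j,j'}\kappa_{jj'}\,C_\alpha(g_j,g_{j'}), \tag{17}
$$

where $\kappa$ ranges over joint distributions with marginals in $\mathcal P_\theta$ and $\mathcal P_{\theta'}$. Let $\overline C=\max_{\alpha,j,j'}C_\alpha(g_j,g_{j'})$.

**Theorem 3 (Transport law).** *Under Assumption 1, strategy (1) with scores of the form (9) has exponent at least $NW$ at every admissible profile.*

*Conversely, suppose that for each $\theta$, every point of $\mathcal P_\theta$ is within $\ell_1$-distance $r/N$ of a histogram of $N$ agents in $\mathcal P_\theta$. Then every centralized strategy has exponent at most $NW+(M^2+r)\overline C$ at some admissible profile.*

*If each $\mathcal P_\theta$ is a single histogram of $N$ agents and the models are Gaussian with common variance $\sigma^2$, the optimal worst-case exponent is exactly*

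$$
NW=\min_{\theta\ne\theta'}\frac1{8\sigma^2}\sum_{k=1}^N\big(\mathsf m_{(k)}(\theta)-\mathsf m_{(k)}(\theta')\big)^2, \tag{18}
$$

*where $\mathsf m_{(1)}(\theta)\le\dots\le\mathsf m_{(N)}(\theta)$ are the sorted means under $\theta$.*

*Proof:* See Appendix E. ∎

Inequality (8) is the dual constraint of the transport problem in (17). The functions $u$ and $v$ in the score are thus rescaled Kantorovich potentials.

### D. Practical aspects

The optimal policies of [1] require a combination matrix with a prescribed Perron eigenvector. Strategy (1) works with any matrix satisfying Assumption 1, and the matrix stays fixed when the signal models change. Each agent stores $J$ signals and transmits $H(H-1)/2$ numbers per instant.

The score (11) requires two scalar concave maximizations per pair and round. In (13), the graph enters only through $\eta$. The number of agents with zero mean log-likelihood ratio otherwise matters only through the term $\log N$ in $h$.

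## IV. Numerical examples

The following values are obtained in closed form.

### A. One informative agent

Let $z=\pm1$. For a model with mean $d\ge0$, formula (12) gives

$$
R_{1/2}=-\log\frac{1+\sqrt{1-d^2}}2 .
$$

Suppose that one of $N\ge2$ agents has $d=1/2$ and the others have $d=0$. Theorem 2 guarantees an exponent of at least $0.069$, for every $N$ and every position of the informative agent.

Now run ASL with any fixed $\pi$, and place that agent at the least central node, say node 1. The log-moment generating function of $\sum_k\pi_kz_k$ satisfies, for $0\le t\le2N$,

$$
\Lambda(-t)=\sum_k\log\cosh(\pi_kt)+\log\Big(1-\frac{\tanh(\pi_1t)}2\Big)\ge N\log\cosh\frac tN-\frac tN\ge\frac{t^2/4-t}{N}.
$$

By convexity, $\Lambda(-t)\ge0$ for $t\ge4$. By [1, Theorem 1], the ASL exponent with respect to $1/\delta$ is therefore at most $\int_0^4(1-t/4)\,dt/N=2/N$. It vanishes as the network grows, for every policy fixed in advance.

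### B. A conflicting majority

Three unit-variance Gaussian agents have means $4,-1,-1$ under $\theta_1$ and the opposite means under $\theta_2$, in unknown order. Formula (18) gives the optimal exponent $(9+4+9)/8=11/4$.

For any fixed $\pi$, some placement gives the weighted signal a mean of at most $2/3$ and a variance of at least $1/3$. The sign of its sum over $T$ instants thus has worst-case exponent at most $2/3$.

## V. Concluding remarks

For regular model families, we characterized the superadditive guarantees that survive when signal models are unknown, and showed that scalar diffusion attains all of them. For two hypotheses with bounded log-likelihood ratios, the maximal guarantees are sums of Rényi divergences of complementary orders. Whether optimal weighting can be learned online depends on what is unknown. It can for the noise levels of sufficiently weak Gaussian agents, and it cannot when only the signs of the means are known.

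Several questions remain. The converses use the freedom of the models to change, so they do not apply when reliabilities are known to persist much longer than $T$. The closed form (14) is proved only for $H=2$. Finally, the optimality statements concern exponents. The best subexponential factors, and signals that are dependent across agents, are not treated.

## Appendix A: Useful properties for the proofs

**Lemma 1 (Change of measure).** *Let $f,f'$ be profiles on the same network under $\theta\ne\theta'$, and let $Q$ be a product distribution. No strategy satisfies both $\Phi(\theta,f)>D(Q\|f)$ and $\Phi(\theta',f')>D(Q\|f')$.*

*Proof:* Take $i=T$, and let $B$ be the event that the decision is not $\theta$. For $\epsilon>0$,

$$
\mathbb P_Q[B]\le\mathbb P_Q\Big[\log\frac{dQ^{\otimes T}}{df^{\otimes T}}>T\big(D(Q\|f)+\epsilon\big)\Big]+e^{T(D(Q\|f)+\epsilon)}\,\mathbb P_f[B].
$$

If $\Phi(\theta,f)>D(Q\|f)$ and $\epsilon$ is small, both terms vanish, the first by the law of large numbers. The decision under $Q$ is then $\theta$ with probability tending to one. The same cannot also hold for $\theta'$. ∎

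The proof applies equally after any common past, which acts as independent randomization.

We use two choices of $Q$. If $\alpha\in(0,1)$ and $C_\alpha(g,g')<\infty$, then $Q\propto g^{1-\alpha}g'^{\,\alpha}$ satisfies

$$
(1-\alpha)D(Q\|g)+\alpha D(Q\|g')=C_\alpha(g,g'), \tag{19}
$$

and both divergences are finite. Next, take $\alpha=1/2$ and let $\varsigma$ be an involution of the signal space, acting on distributions by push-forward. Then (19) gives the *swap identity*

$$
D\big(Q\times\varsigma Q\,\|\,g\times\varsigma g'\big)=D\big(Q\times\varsigma Q\,\|\,g'\times\varsigma g\big)=2C_{1/2}(g,g'). \tag{20}
$$

**Lemma 2 (Aggregation).** *Suppose that $\eta\le1/2$, $t>0$, and $\mathbb Ee^{-t\boldsymbol S_\ell}\le e^{-\beta_\ell}$ for real numbers $\beta_\ell$. Then*

$$
\mathbb P[\boldsymbol y_k\le0]\le\exp\Big(-\sum_\ell q_\ell\beta_\ell\Big),\qquad q_\ell\triangleq\frac{w_{\ell k}}{1+\eta}\in[1-2\eta,1].
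$$

*In particular, if $\beta_\ell/J\to e_\ell$ on a fixed network, this probability has exponent at least $\sum_\ell e_\ell$.*

*Proof:* Markov's inequality, independence, and Jensen's inequality give

$$
\mathbb P[\boldsymbol y_k\le0]\le\prod_\ell\mathbb Ee^{-tq_\ell\boldsymbol S_\ell}\le\prod_\ell\big(\mathbb Ee^{-t\boldsymbol S_\ell}\big)^{q_\ell}.
$$

The last claim follows from $\eta\to0$ and $J/T\to1$. ∎

**Lemma 3 (Penalized scores).** *Let $g_j,g'_j$, $j\le M$, be mutually absolutely continuous, and let real-valued $u,v$ satisfy (8) on these models. The score (9) satisfies*

$$
\mathbb E_{g_j}e^{-\alpha\boldsymbol S}\le M^2e^{-Ju(g_j)},\qquad\mathbb E_{g'_j}e^{(1-\alpha)\boldsymbol S}\le M^2e^{-Jv(g'_j)}.
$$

*Proof:* Write $e^{S}=P/P'$, where $P=\max_je^{Ju(g_j)}g_j^{\otimes J}$ and $P'=\max_je^{Jv(g'_j)}(g_j')^{\otimes J}$. By (8),

$$
\int P^{1-\alpha}P'^{\,\alpha}\le\sum_{j,j'}e^{J[(1-\alpha)u(g_j)+\alpha v(g'_{j'})-C_\alpha(g_j,g'_{j'})]}\le M^2.
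$$

The first claim follows from $g_j^{\otimes J}\le e^{-Ju(g_j)}P$, and the second from $(g_j')^{\otimes J}\le e^{-Jv(g'_j)}P'$. ∎

## Appendix B: Proof of Theorem 1

The implication c) ⇒ a) is immediate.

### A. Proof that a) implies b)

Fix a pair $(\theta,\theta')$.

*Step 1: One value of $\alpha$ serves all networks.* Let $\mathcal K\subset\mathbb R^2$ consist of the points

$$
\big(D(Q\|f)-G_\theta(f),\ D(Q\|f')-G_{\theta'}(f')\big),
$$

where $f$ and $f'$ are a $\theta$-profile and a $\theta'$-profile on any common network, and $Q$ is a product distribution with both divergences finite.

Given $f$, Assumption 2 provides $f'$ with $f_k\ll f'_k$ for all $k$. Let $Q_k$ be $f_k$ conditioned on $\{df_k/df'_k\le b\}$. For large $b$ both divergences are finite, and

$$
D(Q\|f)\to0\quad\text{as }b\to\infty. \tag{21}
$$

In particular, $\mathcal K$ is nonempty.

By Lemma 1, $\mathcal K$ does not meet the open negative quadrant $\mathcal O$. Divergences add under concatenation. Hence, by (6), any finite sum of points of $\mathcal K$ is coordinatewise at least some point of $\mathcal K$, and so lies outside $\mathcal O$. Since $\mathcal O$ is a cone, no rational convex combination of points of $\mathcal K$ lies in it. Since $\mathcal O$ is open, no convex combination does.

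Separating the convex hull of $\mathcal K$ from $\mathcal O$ yields $\alpha\in[0,1]$ such that $(1-\alpha)x_1+\alpha x_2\ge0$ for all $(x_1,x_2)\in\mathcal K$. If $\alpha=0$, then (21) forces $G_\theta\equiv0$, which is excluded. The value $\alpha=1$ is excluded symmetrically. Choosing each $Q_k$ as in (19) now gives

$$
(1-\alpha)G_\theta(f)+\alpha G_{\theta'}(f')\le\sum_kC_\alpha(f_k,f'_k). \tag{22}
$$

The inequality is trivial if the right side is infinite.

*Step 2: Construction of $u$.* For a $\theta$-profile $f$, define

$$
\overline G(f)=\frac1{1-\alpha}\inf_{f'}\Big[\sum_kC_\alpha(f_k,f'_k)-\alpha G_{\theta'}(f')\Big],
$$

where $f'$ ranges over $\theta'$-profiles on the same network. By (22) and Assumption 2, we have $0\le G_\theta\le\overline G<\infty$. By (6), $\overline G$ is subadditive. Both functions ignore the order of the agents, so we identify a profile with its vector $\mu$ of model counts. We claim that there is a function $u$ with

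$$
G_\theta(\mu)\le\langle\mu,u\rangle\le\overline G(\mu)\quad\text{for all }\mu. \tag{23}
$$

Each constraint defines a closed subset of the compact product $\prod_g[0,\overline G(g)]$. It is therefore enough to satisfy the constraints for finitely many profiles $\mu_1,\dots,\mu_d$. We may assume that these include the one-agent profiles of all models involved.

If this finite system were infeasible, Farkas' lemma would give $a_j,b_j\ge0$ with

$$
\sum_ja_j\mu_j=\sum_jb_j\mu_j,\qquad\sum_ja_jG_\theta(\mu_j)>\sum_jb_j\overline G(\mu_j).
$$

The equality has integer coefficients, so its nonnegative rational solutions are dense among its nonnegative real solutions. As the inequality is strict, we can take all $a_j,b_j$ to be integers. Then $\mu=\sum_ja_j\mu_j$ is a nonempty profile, and

$$
G_\theta(\mu)\ge\sum_ja_jG_\theta(\mu_j)>\sum_jb_j\overline G(\mu_j)\ge\overline G(\mu).
$$

This contradiction proves (23).

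*Step 3: Construction of $v$.* For $g'\in\mathcal F_c(\theta')$, put

$$
v(g')=\frac1\alpha\inf_{g\in\mathcal F_c(\theta)}\big[C_\alpha(g,g')-(1-\alpha)u(g)\big].
$$

Then (8) holds, and $v<\infty$ by Assumption 2. The upper bound in (23) says that, for all $f,f'$ on a common network,

$$
\alpha G_{\theta'}(f')\le\sum_k\big[C_\alpha(f_k,f'_k)-(1-\alpha)u(f_k)\big].
$$

For one agent, this shows that $v\ge0$. In general, minimizing over each $f_k$ gives $G_{\theta'}(f')\le\sum_kv(f'_k)$. Together with (23), this proves (7).

### B. Proof that b) implies c)

Fix a pair and a type. The graph of $u$ is a subset of the separable metric space $\mathcal F_c(\theta)\times\mathbb R$, so it contains a dense sequence $(g_j,u(g_j))$. Choose $(g'_j,v(g'_j))$ in the same way, and use (9) with $M=J$.

Let $B=\{\boldsymbol y_k\le0\}$. Suppose first that every entry of a $\theta$-profile $\tilde f$ belongs to the chosen sequences. For large $J$, all its entries are among the candidates. Lemmas 2 and 3 then show that $\mathbb P_{\tilde f}[B]$ has exponent at least $\sum_\ell u(\tilde f_\ell)$.

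Now let $f$ be any $\theta$-profile. The event $B$ depends on $J$ signals per agent, so Hölder's inequality gives, for $p>1$,

$$
\mathbb P_f[B]\le\Big(e^{J\sum_\ell D_p(f_\ell\|\tilde f_\ell)}\,\mathbb P_{\tilde f}[B]\Big)^{1-1/p}.
$$

The exponent of $\mathbb P_f[B]$ is therefore at least

$$
(1-1/p)\sum_\ell\big[u(\tilde f_\ell)-D_p(f_\ell\|\tilde f_\ell)\big].
$$

Let $(\tilde f_\ell,u(\tilde f_\ell))\to(f_\ell,u(f_\ell))$, and then let $p\to\infty$. By Assumption 3 and (7), the exponent is at least $\sum_\ell u(f_\ell)\ge G_\theta(f)$.

The same argument applies under $\theta'$ with the score $-\boldsymbol S$. An error requires the true hypothesis to fail in one of its $H-1$ comparisons, so a union bound completes the proof. ∎

## Appendix C: Proof of Theorem 2

### A. Two auxiliary results

**Lemma 4 (Rényi projection).** *If $\mathbb E_gz\ge0$, the two expressions in (12) are equal, and the second minimum is attained by some $g^\circ$ with $\mathbb E_{g^\circ}z=0$.*

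*Proof:* If $\mathbb E_gz=0$, both expressions vanish and we take $g^\circ=g$. Assume that $\mathbb E_gz>0$.

The function $\psi(\lambda)=\mathbb E_g(1+\lambda z)^{-\gamma}$ is convex and lower semicontinuous on $[0,1]$, and smooth on $[0,1)$. Since $\psi'(0)<0$, it has a minimizer $\lambda_*>0$, with value $\psi_*<1$. Put $\omega=1+\lambda_*z$, which is positive $g$-almost surely. If $\mathbb E_{g^\circ}z\le0$, Hölder's inequality gives

$$
\int(g^\circ)^\alpha g^{1-\alpha}\le(\mathbb E_{g^\circ}\omega)^\alpha(\mathbb E_g\omega^{-\gamma})^{1-\alpha}\le\psi_*^{1-\alpha}.
$$

Hence $D_\alpha(g^\circ\|g)\ge-\log\psi_*$.

For equality, let $a=\mathbb E_g[z\omega^{-\gamma-1}]$. If $\lambda_*<1$, stationarity gives $a=0$. If $\lambda_*=1$, then $\psi'\le0$ on $[0,1)$, and monotone convergence gives $0\le a<\infty$. In both cases $a=\lambda_*a$.

Choose $\xi_*$ with $z(\xi_*)=-1$, write $\delta_{\xi_*}$ for the point mass there, and set

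$$
g^\circ=\psi_*^{-1}\big(\omega^{-\gamma-1}g+a\,\delta_{\xi_*}\big).
$$

Its mass is $\psi_*^{-1}\mathbb E_g[\omega^{-\gamma-1}(1+\lambda_*z)]=1$, and $\mathbb E_{g^\circ}z=0$. Since $(\gamma+1)\alpha=\gamma$,

$$
\int(g^\circ)^\alpha g^{1-\alpha}\ge\psi_*^{-\alpha}\,\mathbb E_g\omega^{-\gamma}=\psi_*^{1-\alpha}.\qquad∎
$$

For $s\in(0,1]$, define

$$
r_s(g)=\begin{cases}-\log\min_{\lambda\in[0,1]}\mathbb E_g(1+\lambda z)^{-s\gamma},&\mathbb E_gz\ge0,\\[2pt]-\log\max_{\lambda\in[0,1]}\mathbb E_g(1+\lambda z')^{s},&\mathbb E_gz<0.\end{cases} \tag{24}
$$

Thus $r_1=R_\alpha$ in the first case.

**Lemma 5 (Moments of the score).** *Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_J$ be independent with average law $g$, and let $\boldsymbol U=\boldsymbol S/(1-\alpha)$ for the score (11). If $\mathbb E_gz\ge0$, then*

$$
\mathbb Ee^{-s\boldsymbol U}\le\min\big\{1+1/N,\ 3e^{\gamma h}e^{-Jr_s(g)}\big\}. \tag{25}
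$$

*If $\mathbb E_gz<0$, then $\mathbb Ee^{-s\boldsymbol U}\le(J+1)e^{-Jr_s(g)}$.*

*Proof:* The case $z\equiv0$ is trivial. We have $\boldsymbol U=\gamma[\boldsymbol K-h]_+-[\boldsymbol K'-h]_+$. For any $\varphi\ge0$, independence and the arithmetic–geometric mean inequality give

$$
\mathbb E\prod_{m=1}^J\varphi(\boldsymbol\xi_m)\le(\mathbb E_g\varphi)^J. \tag{26}
$$

Let $V(\lambda)=\prod_m(1+\lambda z(\boldsymbol\xi_m))$, and define $\widetilde V$ likewise from $z'$. Since $1+\lambda z'=(1-\lambda)+\lambda(1+z')$, the polynomial $\widetilde V$ is a nonnegative combination of the terms $\lambda^j(1-\lambda)^{J-j}$. The $j$-th term is largest at $\lambda=j/J$. Consequently,

$$
e^{\boldsymbol K'}\le\sum_{j=0}^J\widetilde V(j/J). \tag{27}
$$

If $\mathbb E_gz<0$, we use $e^{-s\boldsymbol U}\le e^{s\boldsymbol K'}\le\sum_j\widetilde V(j/J)^s$ and apply (26).

Now let $\mathbb E_gz\ge0$. By (27),

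$$
e^{-s\boldsymbol U}\le1+e^{-h}\sum_{j=0}^J\widetilde V(j/J). \tag{28}
$$

By (26), each $\widetilde V(j/J)$ has mean at most one. This proves the first bound in (25).

For the second bound, let $B=\{\sum_mz(\boldsymbol\xi_m)<0\}$. Outside $B$ we have $\boldsymbol K'=0$, because $\log(1+\lambda z')\le\lambda z'$ and $z'$ is a negative multiple of $z$. There, $e^{-s\boldsymbol U}\le e^{\gamma h}V(\lambda)^{-s\gamma}$ for every $\lambda$. By (26),

$$
\mathbb E\big[e^{-s\boldsymbol U}\mathbb 1_{B^c}\big]\le e^{\gamma h}e^{-Jr_s(g)}. \tag{29}
$$

Let $\chi(t)=\mathbb E_ge^{-tz}$, and take any $t\ge0$ with $\chi'(t)\le0$. Then $\mathbb E_g[z'e^{-tz}]\le0$. Since $\mathbb 1_B\le e^{-t\sum_mz(\boldsymbol\xi_m)}$, inequality (26) yields

$$
\mathbb E\big[\widetilde V(\lambda)\mathbb 1_B\big]\le\big(\mathbb E_g[(1+\lambda z')e^{-tz}]\big)^J\le\chi(t)^J.
$$

The function $\chi$ is convex with $\chi'(0)\le0$, so its infimum over these $t$ equals its infimum over all $t\ge0$. That infimum is at most $e^{-r_s(g)}$, because $e^{-s\gamma\lambda z}\le(1+\lambda z)^{-s\gamma}$.

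We apply this to every term of (28), including the constant $1=\widetilde V(0)$, and obtain

$$
\mathbb E\big[e^{-s\boldsymbol U}\mathbb 1_B\big]\le(1+1/N)e^{-Jr_s(g)}.
$$

Adding (29) proves (25). ∎

### B. Proof of part i)

By (25) with $s=1$, Lemma 2 applies with $t=1/(1-\alpha)$ and

$$
\beta_\ell=\big[JR_\alpha(\bar f_\ell)-\gamma h-\log3\big]_+-\frac1N.
$$

This gives (13). On a fixed network, $h=O(\log T)$ and $\eta\to0$, so the comparison fails with exponent at least $\sum_\ell R_\alpha(f_\ell)$. Reversing the pair replaces $\boldsymbol S$ by $-\boldsymbol S$ and $\alpha$ by $1-\alpha$. A union bound gives the statement for general $H$.

### C. Proof of part ii)

Sufficiency follows from part i), applied to both orders of the pair.

For necessity, Assumption 2 holds. Indeed, if $g\in\mathcal F_c(\theta_1)$, then $\epsilon g+(1-\epsilon)\delta_{\xi_*}$ dominates $g$ and lies in $\mathcal F_c(\theta_2)$ for small $\epsilon>0$. The other direction is symmetric. The implication a) ⇒ b) of Theorem 1 therefore provides $\alpha$ and $u,v\ge0$.

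Given $g\in\mathcal F_c(\theta_1)$, take $g^\circ$ from Lemma 4 and set $g^\epsilon=(1-\epsilon)g^\circ+\epsilon\delta_{\xi_*}$. This model lies in $\mathcal F_c(\theta_2)$, and

$$
C_\alpha(g,g^\epsilon)\le(1-\alpha)R_\alpha(g)-\alpha\log(1-\epsilon). \tag{30}
$$

By (8) and $v\ge0$, letting $\epsilon\to0$ gives $u(g)\le R^{\theta_1\theta_2}_\alpha(g)$. Since $C_\alpha(g,g')=C_{1-\alpha}(g',g)$, the same argument gives $v(g')\le R_{1-\alpha}^{\theta_2\theta_1}(g')$. Now (7) implies (14). ∎

### D. The symmetric case

Given $f$ and $\epsilon>0$, use (30) with $\alpha=1/2$ to choose $g_k\in\mathcal F_{c_k}(\theta_2)$ such that

$$
2\sum_kC_{1/2}(f_k,g_k)\le\sum_kR_{1/2}(f_k)+\epsilon.
$$

Consider the $\theta_1$-profile $(f_1,\dots,f_N,\varsigma g_1,\dots,\varsigma g_N)$ and the $\theta_2$-profile $(g_1,\dots,g_N,\varsigma f_1,\dots,\varsigma f_N)$. By (20) and Lemma 1, one of their exponents is at most $2\sum_kC_{1/2}(f_k,g_k)$. The second profile is a permuted mirror image of the first, so the two exponents coincide for a symmetric strategy. ∎

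## Appendix D: Proofs of Corollaries 1 and 2

### A. Proof of Corollary 1

Drop the agent index. For fixed real $p$, boundedness of $z$ gives

$$
\mathbb E(1+\zeta tz)^{p}=1+\zeta^2\Big[pat+\frac{p(p-1)}2\rho t^2\Big]+o(\zeta^2),
$$

uniformly for $t$ in bounded sets. The left side is convex in $t$ for $p<0$ and concave for $0<p<1$. Its extremum is therefore given, up to $o(\zeta^2)$, by the extremum of the quadratic. Recalling that $z'$ is a negative multiple of $z$, we obtain

$$
\frac{r_s(f_k)}{\zeta^2}\to\frac{s\gamma}{1+s\gamma}\,\frac{a_k^2}{2\rho_k}\quad(a_k\ge0),\qquad\frac{r_s(f_k)}{\zeta^2}\to-\frac s{1-s}\,\frac{a_k^2}{2\rho_k}\quad(a_k<0,\ s<1).
$$

The same argument for $\mathbb Ee^{-\zeta tz}$ gives $I(f_k)/\zeta^2\to[a_k]_+^2/(2\rho_k)$. Since $\gamma/(1+\gamma)=\alpha$, part i) follows.

For part ii) we have $\gamma=1$. Lemmas 2 and 5 bound the exponent from below by

$$
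\sum_kr_s(f_k)=\zeta^2\Big[\frac s{1+s}E_+-\frac s{1-s}E_-\Big]+o(\zeta^2),
$$

where the second term is absent if $E_-=0$. The choice $s=(\sqrt{E_+}-\sqrt{E_-})/(\sqrt{E_+}+\sqrt{E_-})$ gives (15). This parameter appears only in the analysis.

For sharpness, let $z=\pm1$, and let $g,g'$ have means $\zeta\sqrt{2E_+}$ and $\zeta\sqrt{2E_-}$. With $\varsigma$ the sign change, the profile $(g,\varsigma g')$ favors $\theta_1$ with parameters $E_+,E_-$. The profile $(g',\varsigma g)$ favors $\theta_2$ with the same parameters. By (20) and Lemma 1, one of the two exponents is at most

$$
2C_{1/2}(g,g')=\frac{\zeta^2}2\big(\sqrt{E_+}-\sqrt{E_-}\big)^2+o(\zeta^2).\qquad∎
$$

### B. Proof of Corollary 2

Consider Gaussian models $g,g'$ whose means differ by $\Delta$ and whose variances are $\tau_1,\tau_2$. Put

$$
I_j=\frac{\Delta^2}{8\tau_j},\qquad\varrho=\frac{\tau_1+\tau_2}{2\sqrt{\tau_1\tau_2}}\ge1.
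$$

Gaussian integration gives $2C_{1/2}(g,g')=\Delta^2/(2(\tau_1+\tau_2))+\log\varrho$. Equivalently,

$$
2C_{1/2}(g,g')-(I_1+I_2)=\log\varrho-(I_1+I_2)(1-\varrho^{-2}). \tag{31}
$$

If $\Delta^2\le2\sigma^2$ and $\tau_1,\tau_2\ge\sigma^2$, then $I_1+I_2\le1/2$. Since $\log\varrho\ge(1-\varrho^{-2})/2$, the quantity (31) is nonnegative. Thus (8) holds with $\alpha=1/2$, $u(g)=I_1$, and $v(g')=I_2$. The families satisfy Assumption 3, so the construction in Appendix B-B attains (16).

Suppose instead that agents 1 and 2 have $\Delta_k^2>2\sigma_k^2$. Rescale their signals affinely so that their means are $1$ under $\theta_1$ and $-1$ under $\theta_2$. For some $\epsilon>0$, both agents can then realize every value of $\Delta^2/(8\tau)$ in $(1/4,1/4+\epsilon)$.

Fix $I_1$ in this interval and take $I_2\ne I_1$ close to it. As $\varrho\to1$ we have $\log\varrho/(1-\varrho^{-2})\to1/2$, so (31) is negative.

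Give the two agents variances $(\tau_1,\tau_2)$ under $\theta_1$ and $(\tau_2,\tau_1)$ under $\theta_2$, and keep all other noise levels fixed. The two profiles have the same value of (16). For agents 1 and 2, choose $Q$ as in (20). For every other agent, let $Q_k$ be Gaussian with that agent's variance and with mean halfway between its two means. Both total divergences then equal (16) plus the negative quantity (31). By Lemma 1, no strategy attains (16) at both profiles. ∎

## Appendix E: Proof of Theorem 3

For a pair $(\theta,\theta')$, let $W_0$ denote the max–min value in (17).

*Achievability.* We may assume $W>0$. Since $C_0=C_1=0$, the maximizing $\alpha$ of each pair lies in $(0,1)$. Linear programming duality gives

$$
W_0=\min_{\nu\in\mathcal P_\theta,\ \nu'\in\mathcal P_{\theta'}}\ \max_{\phi_j+\phi'_{j'}\le C_\alpha(g_j,g_{j'})}\big(\langle\nu,\phi\rangle+\langle\nu',\phi'\rangle\big).
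$$

The potentials can be restricted to $[-\overline C,\overline C]$. To see this, shift them so that $\max\phi'=0$, and then replace $\phi$ and $\phi'$ in turn by their largest feasible values. The minimax theorem therefore yields one feasible pair with

$$
\min_{\nu\in\mathcal P_\theta}\langle\nu,\phi\rangle+\min_{\nu'\in\mathcal P_{\theta'}}\langle\nu',\phi'\rangle=W_0.
$$

Add a constant to $\phi$ and subtract it from $\phi'$, so that the two minima become $(1-\alpha)W_0$ and $\alpha W_0$. Then $u=\phi/(1-\alpha)$ and $v=\phi'/\alpha$ satisfy (8). Moreover, $\sum_ku(f_k)\ge NW_0$ at every admissible $\theta$-profile, and likewise for $v$ under $\theta'$. Lemmas 2 and 3, followed by a union bound, give the exponent $NW$.

*Converse.* We first note that, for any two profiles $f,f'$ under different hypotheses, one of the two exponents is at most the Chernoff information

$$
\max_\alpha\sum_kC_\alpha(f_k,f'_k). \tag{32}
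$$

If $f\neq f'$, the maximizer is interior. Stationarity makes the two total divergences associated with (19) equal, and Lemma 1 applies. If $f=f'$, take $Q=f$.

Take a pair attaining $W$. The objective in (17) is continuous, concave in $\alpha$, and linear in $\kappa$. By the minimax theorem, there is a feasible $\kappa^*$ with

$$
\sum_{j,j'}\kappa^*_{jj'}C_\alpha(g_j,g_{j'})\le W\quad\text{for every }\alpha.
$$

Choose admissible count vectors $\mu,\mu'$ within $\ell_1$-distance $r$ of the marginals of $N\kappa^*$. Round the entries of $N\kappa^*$ down, which removes at most $M^2$ units. Remove at most $r/2$ further units so that the row sums do not exceed $\mu$, and at most $r/2$ more so that the column sums do not exceed $\mu'$. Finally, add at most $M^2+r$ units to obtain an integer matrix with marginals exactly $\mu$ and $\mu'$.

This matrix assigns a pair of models to each agent, and so defines two admissible profiles. For them, (32) is at most $NW+(M^2+r)\overline C$.

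*Gaussian case.* Here $C_\alpha=\alpha(1-\alpha)(\mathsf m-\mathsf m')^2/(2\sigma^2)$, so $\alpha=1/2$ is optimal for every coupling. The quadratic cost is minimized by matching the means in increasing order, which gives (18). This matching already assigns a pair of models to each agent. No rounding is needed, and the two bounds coincide. ∎
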